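# Asymptotic limits of in-context learning by one attention layer with arbitrary token features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Letey, Zavatone-Veth, Maiti and Pehlevan computed the errors of linear attention for in-context linear regression, on pretraining tasks and on new tasks, when the context length and the number of tasks are proportional to the dimension $d$. We determine how far these errors can be improved by one attention layer with a linear readout and no positional encoding, when its features are arbitrary functions of each input–label pair and the query. The inputs are Gaussian, the tasks are uniform on a sphere, and the noise variance $\rho>0$ is fixed. For linear attention of unlimited width, we find the exact asymptotic trade-off between the two errors. The lower bound holds for every training procedure, and an explicit feature map built from the pretraining tasks attains it. At the optimum of the population pretraining loss, the features act as an additional ridge $d/(\rho k)$, where $k$ is the number of tasks. This removes the long-context phase transition at $k=d$ and, at low noise, delays task generalization to $k\asymp d/\rho$. For softmax heads whose outputs have bounded total second moment, we find a sharp exponent $\omega=1-(1+\rho)^{-1/2}$. For any $\delta>0$, adding $d^{\omega-\delta}$ such heads does not improve the trade-off, whereas $O(d^{\omega+\delta})$ heads can memorize the pretraining tasks down to the noise level.

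## I. Introduction

A model pretrained on finitely many tasks can use its context in two ways. It can recognize a task that it has seen, or it can learn the task from the examples. Only the second strategy, in-context learning (ICL), transfers to new tasks. Raventós *et al.* [1] observed that Transformers trained on linear regression switch from the first strategy to the second as the pool of tasks grows.

Lu *et al.* [2] gave a solvable account of this switch. For one linear attention module and $k=\kappa d$ tasks, they found that the gap between the errors on new and on old tasks decays as $1/\kappa$. For long contexts and abundant data, the gap has a phase transition at $\kappa=1$. They proposed extending the theory to tokens that first pass through a feature map, as a step toward softmax attention.

Their module has about $d^2$ parameters, and with abundant data it depends on the pool only through its first two moments. A feature map can instead store every task exactly. How much can such a map reduce the error? Do the scale $k\asymp d$, the $1/\kappa$ law and the transition at $\kappa=1$ survive? Does softmax normalization change the answers? We settle these questions, in the setting of §II, by optimizing over all feature maps at once.

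### A. Related Work

**Task diversity in solvable models.** The theory of [2] has been extended to general task covariances [3] and to single-index targets [4]. Turnbull and Simon [5] study kernel regression on whole contexts, and explain memorization as the learning of higher moments of the task pool.

**Nonlinear features.** Kim and Suzuki [6] and Oko *et al.* [7] place a network before linear attention in order to learn nonlinear tasks. Demir and Doğan [8] place random features after it. The closest work is by Gu, Xu and Zdeborová [9]. They use the replica method to compute both errors, on a finite pool, for a fixed spherical-harmonic embedding of the inputs and for a nonlinear readout. These papers evaluate specified architectures. Our bounds hold for every embedding, including embeddings that depend on the pool and are nonlinear in the label.

**Optimality within one layer.** One preconditioned gradient step is optimal for linear attention on raw tokens with Gaussian tasks [10, 11]. Optimality results for multi-head softmax attention in this problem use bilinear scores and structured weights [12, 13]. Communication arguments allow general embeddings, but their bounds depend on width and precision [14]. Ours depend on neither.

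**Techniques.** Featurized linear attention is an estimator of samplewise, or coordinate, degree one [15, 16]. Lower bounds by duality are familiar from low-degree estimation [17, 18]. That the higher-degree part of a kernel acts as a ridge is known from kernel random matrices [19]. We also use the geometric Brascamp–Lieb inequality [20], the truncation method of Fuk and Nagaev [21], and the standard Laplace representation of a random denominator. The main new step is a single dual certificate that is nearly orthogonal to every softmax head.

### B. Summary of contributions

1. In §III B we find the limiting minimum of every convex combination of the two errors over all featurized linear attention models.
2. In §III C we examine the optimum of the pretraining loss. The smallest gap compatible with this optimum still decays as $1/\kappa$, although the number of parameters is unlimited. Its constant is larger by a factor $1+(1+\rho+\alpha)/(\rho(1+\rho))$, where $\alpha d$ is the context length, and the transition at $\kappa=1$ disappears.
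3. In §IV we show that, under a second-moment bound on the head outputs, the number of softmax heads needed to do better is $d^{\,1-(1+\rho)^{-1/2}+o(1)}$.

All results are proved in the Supplementary Information (SI). The formulas of [2] are used only for comparison.

## II. Problem formulation

### A. ICL of linear regression

A context consists of $\ell$ tokens $z_i=(x_i,y_i)$ and a query $x=x_{\ell+1}$, where

$$y_i=\langle x_i,w\rangle+\epsilon_i,\qquad x_i\sim\mathcal N(0,I_d/d),\qquad \epsilon_i\sim\mathcal N(0,\rho),$$

independently for $i\le\ell+1$. The model predicts $y_{\ell+1}$. The pretraining pool $w_1,\dots,w_k$ is drawn independently and uniformly from the sphere of radius $\sqrt d$, as in the derivations of [2]. We write $R=k^{-1}\sum_jw_jw_j^\top$.

### B. One attention layer with arbitrary features

A *one-layer predictor* with $H$ softmax heads is $\hat y=F_0+F_1+\dots+F_H$, where

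$$F_0=\frac1\ell\sum_{i\le\ell}v_0(z_i,x),\qquad F_h=\frac{\sum_{i\le\ell}\psi_h(z_i,x)\,v_h(z_i,x)}{\sum_{i\le\ell}\psi_h(z_i,x)}\quad(h\ge1).\tag{1}$$

The exponentiated scores $\psi_h>0$ are arbitrary measurable functions. The values $v_h$ are arbitrary functions that are square-integrable under the two test distributions below. We call $\hat y$ *additive* if $H=0$.

Additive predictors include any number of linear attention heads preceded by any tokenwise network. In particular, they include both the reduced and the fully parameterized module of [2]. A skip connection from the query can be absorbed into a value function. If the query attends to itself with weight $\psi'$ and value $v'$, we recover (1) by adding $\psi'/\ell$ to $\psi_h$ and $\psi'v'/\ell$ to $\psi_hv_h$. The class does not include positional encodings or a nonlinearity after attention.

The functions in (1) may depend on the pool and on any pretraining data. Lower bounds for this class therefore hold for every training algorithm and every sample size.

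### C. Evaluation

Following [2], we evaluate $\mathbb E(y_{\ell+1}-\hat y)^2$ on a fresh context, with the pool fixed. The in-distribution error $e^{\rm IDG}$ draws $w$ uniformly from the pool. The error $e^{\rm ICL}$ draws $w$ uniformly from the sphere. We set

$$g_{\rm task}=e^{\rm ICL}-e^{\rm IDG},\qquad e_\theta=(1-\theta)e^{\rm IDG}+\theta e^{\rm ICL},\qquad 0\le\theta\le1,$$

and write $\|\cdot\|_\theta$ for the $L^2$ norm under the corresponding mixture of test distributions. Both errors are at least $\rho$.

## III. Theoretical results

### A. Joint asymptotic limit

We let $d\to\infty$ with $\ell/d\to\alpha$ and $k/d\to\kappa$, where $\alpha,\kappa,\rho\in(0,\infty)$ are fixed. All limits hold almost surely over the pools. Define

$$q=\frac{1+\rho}{\alpha},\qquad \xi=\frac1{\rho\kappa},\qquad r=\frac1{\sqrt{1+\rho}}.$$

Let $\langle f(\lambda)\rangle$ denote an average over the Marchenko–Pastur law, the limiting spectral distribution of $R$. Its Stieltjes transform is

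$$\mathcal M_\kappa(\nu)=\Big\langle\frac1{\lambda+\nu}\Big\rangle=\frac{2}{\nu+1-1/\kappa+\sqrt{(\nu+1-1/\kappa)^2+4\nu/\kappa}}.$$

We will use the functions

$$\mathcal I(\nu)=\rho+q\big(1-\nu\mathcal M_\kappa(\nu)\big),\qquad G(\nu)=\Big\langle\frac{\nu^2-q^2\lambda}{(\lambda+\nu)^2}\Big\rangle.\tag{2}$$

With unlimited pretraining data, Results 1 and 2 of [2] reduce to $e^{\rm IDG}=\mathcal I(q)$ and $g_{\rm task}=G(q)$.

### B. Optimal errors of featurized linear attention

For $\theta\in[0,1]$, let

$$c=\frac{q}{q+(1-\theta)\xi},\qquad \gamma=(1-\theta)c,\qquad n(\lambda)=\frac{q}{\theta+\gamma\lambda+q},$$

and define

$$\mathcal E(\theta)=\rho+q\Big\langle\frac{\theta+\gamma\lambda}{\theta+\gamma\lambda+q}\Big\rangle.\tag{3}$$

**Theorem 1 (Exact trade-off).** *In the joint limit, for every $\theta\in[0,1]$,*

$$\inf_{\hat y\ \mathrm{additive}}e_\theta(\hat y)\longrightarrow\mathcal E(\theta).$$

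*The limit is attained by a sequence of additive predictors, built from the pool, for which*

$$e^{\rm IDG}\to\rho+c^2\langle\lambda n^2\rangle+\mathcal V,\qquad e^{\rm ICL}\to\rho+\langle n^2\rangle+\mathcal V,\tag{4}$$

*where $\mathcal V=q\langle(1-n)^2\rangle+(1-c)^2(q/\xi)\langle\lambda n^2\rangle$.*

At $\theta=1$ the bound is $\rho+q/(1+q)$. This is the ICL error found in [2] with unlimited data and task diversity, so no feature map improves it.

At $\theta=0$ the bound is $\mathcal I(q+\xi)$, which is strictly below $\mathcal I(q)$ and strictly above $\rho$. Nonlinear features therefore help on the pool, although every task is linear. They cannot memorize the pool completely, at any width.

The optimal predictor adds one nonlinear feature per pretraining task to linear attention. The $j$th feature is the part of Hermite degree at least two in the likelihood ratio of task $j$ for one token. These features are nearly orthogonal across tasks. Each detects its own task, and contributes variance of order $1/\ell$ on every other task. Their total variance is of order $k/\ell$. Thus it is the context length that limits their use.

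### C. Task diversity at the optimum of the pretraining loss

The population pretraining loss is $e^{\rm IDG}$. Theorem 1 also constrains its approximate minimizers.

**Corollary 1.** *Let $\nu=q+\xi$. If a sequence of additive predictors satisfies $e^{\rm IDG}\to\mathcal E(0)=\mathcal I(\nu)$, then*

$$\liminf g_{\rm task}\ge g^\ast:=G(\nu),$$

*and some such sequence has $g_{\rm task}\to g^\ast$. The function $g^\ast$ has the following properties.*

*(a) As $\kappa\to\infty$,*

$$g^\ast=\frac2\kappa\left[\frac{q^2}{(1+q)^3}+\frac{q}{\rho(1+q)^2}\right]+O(\kappa^{-2}).$$

*(b) As $\alpha\to\infty$, $g^\ast\to-\xi^2\mathcal M_\kappa'(\xi)$. This limit is analytic in $\kappa>0$ and is at least $(1+\rho\kappa)^{-2}$.*

*(c) Always $g^\ast\ge(\nu^2-q^2)/(1+\nu)^2$. The difference between the two sides vanishes as $\rho\to0$ with $\alpha$ and $\rho\kappa$ fixed.*

The first term in (a) is the coefficient found in [2] for unlimited data. The second is new, and it dominates at low noise.

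In the limit (b), the gap of linear attention is $(1-\kappa)_+$, which has a kink at $\kappa=1$. With optimal features the kink disappears, and no finite $\kappa$ closes the gap.

The expression in (c) tends to $1$ as $\rho\kappa\to0$ and to $0$ as $\rho\kappa\to\infty$. At low noise, task generalization therefore sets in at $k\asymp d/\rho$. For example, take $\alpha=1$ and $\rho=0.01$, as in the Transformer experiments of [2], and $\kappa=10$. Linear attention has a gap of about $0.026$. Every asymptotically optimal additive predictor has a limiting gap above $0.83$.

## IV. Softmax attention

Softmax heads are not additive. They can select rare tokens, and their denominators couple the tokens to each other. Nevertheless, polynomially many of them can be added without improving on (3).

**Theorem 2 (Few heads do not help).** *Fix $\theta\in[0,1]$ and $\delta>0$. In the joint limit, every sequence of one-layer predictors with*

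$$\sum_{h=1}^H\|F_h\|_\theta=O\big(d^{(1-r)/2-\delta}\big)\tag{5}$$

*satisfies $\liminf e_\theta\ge\mathcal E(\theta)$. In particular, this holds if $H\le d^{1-r-2\delta}$ and $\sum_{h\ge1}\|F_h\|_\theta^2=O(1)$. It holds with no norm condition if $\hat y$ is a single softmax head.*

Condition (5) involves only the outputs of the heads. It does not restrict their width, their temperature, or the precision of their scores. If it holds at $\theta=1/2$, then it holds at every $\theta$, and the lower bound of Corollary 1 applies as well.

The exponent in Theorem 2 cannot be improved.

**Theorem 3 (Slightly more heads memorize).** *Fix $\theta\in[0,1)$ and $\delta\in(0,r)$. In the joint limit there are one-layer predictors, built from the pool, with $H=O(d^{1-r+\delta})$ and $\sum_{h\ge0}\|F_h\|_\theta^2=O(1)$, such that*

$$e_\theta\longrightarrow\rho+\frac{q\theta}{q+\theta}<\mathcal E(\theta).$$

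*They satisfy $\sum_h\|F_h\|_\theta=O(d^{(1-r+\delta)/2})$. For $\theta=0$ they reach the noise level, $e^{\rm IDG}\to\rho$.*

Thus, for heads of bounded total second moment, the best pretraining error jumps from $\mathcal I(q+\xi)$ to $\rho$ as $\log H/\log d$ crosses $1-(1+\rho)^{-1/2}$.

The exponent comes from the most informative token in the context. Under the true task, the likelihood ratio of one token exceeds $t$ with probability about $t^{-1/r}$. The largest of $\ell\asymp d$ such ratios is about $d^r$. One token can therefore indicate that the task lies in a given group of about $d^r$ tasks. A softmax head can use that token to switch the group's features on, so that they add little variance on other tasks. Covering the pool takes $k/d^r$ heads. Theorem 2 shows that no other use of softmax has a better exponent.

## V. Discussion

Two findings of [2] extend to the best featurized linear attention: the scale $k\asymp d$ at fixed noise, and the $1/\kappa$ decay of the gap. Neither requires a bound on the number of parameters. The transition at $\kappa=1$ does not extend, and the low-noise crossover moves by a factor $1/\rho$.

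The results have several limits. The matching constructions know the pool, and we do not analyze how much data or training is needed to find them. Theorem 2 does not cover several heads with very large outputs that cancel. Its exponent is about $\rho/2$ at low noise, so in that regime it is informative only for very large $d$.

The linear readout is essential. A network placed after one featurized linear attention layer can identify the task and reach $e^{\rm IDG}\to\rho$ (Remark 1 in the SI). By Theorem 1, no network placed only before that layer can do so.

---

# SUPPLEMENTARY INFORMATION

## Appendix A: Notation

*Tasks.* We use unit vectors $u=w/\sqrt d$ and $u_j=w_j/\sqrt d$. Let $\mu_0$ be uniform on $\{u_j\}$, let $\mu_1$ be uniform on the unit sphere, and let $\mu=(1-\theta)\mu_0+\theta\mu_1$. We write $\operatorname{tr}$ for the trace divided by $d$.

Almost surely, the spectral distribution of $R$ converges to the Marchenko–Pastur law, and for all large $d$,

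$$\|R\|_{\rm op}\le C_0,\qquad \max_{j\ne j'}\langle u_j,u_{j'}\rangle^2\le\frac{10\log d}{d},\tag{A1}$$

where $C_0=C_0(\kappa)\ge1$. The spectral statements follow from the Gaussian case [22] by normalizing the vectors. The overlap bound follows from $\mathbb P(|\langle u,u'\rangle|>t)\le2e^{-dt^2/2}$ and the Borel–Cantelli lemma. We fix such a sequence of pools. With $D=d/C_0$, we then have

$$\int uu^\top d\mu\preceq I/D,\qquad \Big|\sum_jb_ju_j\Big|^2\le C\sum_jb_j^2\quad(b\in\mathbb R^k).\tag{A2}$$

Constants $C$ depend only on $\alpha,\kappa,\rho,\delta$, and $d$ is always large. We write $\operatorname{clip}_t$ for the projection onto $[-t,t]$.

*Tokens.* We rescale a token to $z=(X,\eta)=(\sqrt d\,x,\ ry)$ and the query to $X_0=\sqrt d\,x_{\ell+1}$. Then $e_\theta=\rho+\mathbb E(t-\hat y)^2$, where $t=\langle u,X_0\rangle$.

Let $P_u$ be the law of a token under task $u$. Under $P_u$, the variables $\langle u,X\rangle$ and $\eta$ are standard normal with correlation $r$. Let $Q=\mathcal N(0,I_{d+1})$. We write $P_uf$ and $Qf$ for integrals, and $\|\cdot\|_\mu$ and $\|\cdot\|_Q$ for $L^2$ norms. The symbol $\mathbb E_u$ denotes expectation over $\ell$ independent tokens from $P_u$.

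*Likelihood ratios.* Let $\mathsf H_n$ be the orthonormal Hermite polynomials. The density $L_u=dP_u/dQ$ equals $L(\langle u,X\rangle,\eta)$, where by Mehler's formula

$$L(a,\eta)=\frac{1}{\sqrt{1-r^2}}\exp\left(\frac{r(a+\eta)^2}{4(1+r)}-\frac{r(a-\eta)^2}{4(1-r)}\right)=\sum_{n\ge0}r^n\mathsf H_n(a)\mathsf H_n(\eta).$$

Since $\mathbb E\,\mathsf H_n(\langle u,X\rangle)\mathsf H_n(\langle u',X\rangle)=\langle u,u'\rangle^n$, we have

$$Q[L_uL_{u'}]=\sum_{n\ge0}r^{2n}\langle u,u'\rangle^n,\qquad \sum_{n\ge1}r^{2n}=\frac1\rho,\qquad \frac\ell k\sum_{n\ge2}r^{2n}\to\frac\xi q.\tag{A3}$$

Moreover $Q[L_u\mid\eta]=1$ and

$$V(\eta):=Q[L_u^2\mid\eta]=(1-r^4)^{-1/2}e^{r^2\eta^2/(1+r^2)}.$$

These formulas, together with $2r<1+r^2$, give

$$QL_u^p<\infty\ \text{ for }0<p<1+1/r,\qquad QV^{1/r}<\infty.\tag{A4}$$

## Appendix B: Averages of Likelihood Ratios

For $\varphi\in L^2(\mu)$, define

$$(T\varphi)(z)=\int\varphi(u)\,(L_u(z)-1)\,d\mu(u).$$

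We use the Gaussian form of the geometric Brascamp–Lieb inequality [20]. If unit vectors $e_j$ and weights $c_j>0$ satisfy $\sum_jc_je_je_j^\top=I$, then for nonnegative functions $f_j$,

$$\mathbb E\prod_jf_j(\langle e_j,X\rangle)^{c_j}\le\prod_j\big(\mathbb Ef_j(g)\big)^{c_j},\qquad X\sim\mathcal N(0,I_d),\quad g\sim\mathcal N(0,1).$$

The inequality remains true when $\sum_jc_je_je_j^\top\preceq I$, since we may complete the sum by further vectors with $f_j=1$.

**Lemma 1.** *For bounded measurable $\zeta(u,a)$,*

$$\log\mathbb E\exp\Big(D\int\zeta(u,\langle u,X\rangle)\,d\mu\Big)\le D\int\log\mathbb Ee^{\zeta(u,g)}\,d\mu.\tag{B1}$$

*For square-integrable $\zeta$,*

$$\operatorname{Var}\int\zeta(u,\langle u,X\rangle)\,d\mu\le\frac1D\int\operatorname{Var}\zeta(u,g)\,d\mu.\tag{B2}$$

*Proof.* Replace $\mu_1$ by the uniform measure on an orthonormal basis. The resulting measure has finite support and the same second-moment matrix as $\mu$. By (A2), the Brascamp–Lieb inequality gives (B1) for this measure. Now average over a Haar-distributed basis. The left side of (B1) is convex in the measure and the right side is linear, so (B1) holds for $\mu$.

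Applying (B1) to $s\zeta$ and expanding to second order at $s=0$ gives (B2) for bounded $\zeta$. The general case follows by truncation. ∎

**Lemma 2.** *We have $\|T\varphi\|_Q\le Cd^{-1/2}\|\varphi\|_\mu$ and $\|(P_u-Q)f\|_\mu\le Cd^{-1/2}\|f\|_Q$.*

*Proof.* Conditionally on $\eta$, the variable $T\varphi$ has mean zero. By (B2), its variance is at most $\|\varphi\|_\mu^2V(\eta)/D$. Averaging over $\eta$ gives the first bound. The map $f\mapsto(P_u-Q)f$ is the adjoint of $T$, which gives the second. ∎

For the rest of this appendix and the next, fix $0<\delta<(1-r)/2$ and put

$$\varepsilon=d^{-(1-r)/2+\delta}.$$

The next lemma is the source of the exponent in Theorem 2.

**Lemma 3.** *If $|\varphi|\le1$ and $\|\varphi\|_\mu\le\sigma$, with $\varepsilon\le\sigma\le1$, then*

$$\ell\,Q\big[(|T\varphi|-\varepsilon\sigma)_+^2\big]\le C\varepsilon^2\sigma^2.$$

*Proof.* Let $b=\varepsilon\sigma$ and $b'=bd^{-\delta}$. Split $\varphi(u)L_u$ according to whether its absolute value is at most $Db'$. Center each part conditionally on $\eta$ and integrate over $\mu$. This gives $T\varphi=T_{\rm lo}+T_{\rm hi}$.

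Let $p=2+(1-r)/(r+\delta)$, so that $2<p<1+1/r$. Note that $Db'\ge D\varepsilon^2d^{-\delta}=d^{r+\delta}/C_0$. By (B2), (A4) and $|\varphi|^p\le\varphi^2$,

$$QT_{\rm hi}^2\le\frac{(Db')^{2-p}}{D}\int|\varphi|^p\,QL_u^p\,d\mu\le\frac{C\sigma^2d^{-(1-r)}}{d}\le\frac{Cb^2}{d}.$$

For the other part, set $v=\sigma^2V(\eta)/D$. Apply (B1) to $s/D$ times the centered truncated integrand, and use $e^a\le1+a+a^2$ for $|a|\le1$. This yields

$$\log Q[e^{sT_{\rm lo}}\mid\eta]\le s^2v\qquad\text{for }|s|\le1/(2b').$$

Chernoff's bound gives $Q(|T_{\rm lo}|>a\mid\eta)\le2e^{-a^2/4v}+2e^{-a/4b'}$. Integrating this tail from $b$, we obtain

$$Q\big[(|T_{\rm lo}|-b)_+^2\mid\eta\big]\le Cve^{-b^2/4v}+Cb^2e^{-d^\delta/4}\le Cb^2\big[(v/b^2)^{1/r}+d^{-1}\big].$$

Since $v/b^2=V/(D\varepsilon^2)\le CVd^{-r}$, the right side has expectation at most $Cb^2/d$ by (A4). Finally, $(|T\varphi|-b)_+\le(|T_{\rm lo}|-b)_++|T_{\rm hi}|$. ∎

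It follows that a rare kind of token occurs at almost the same rate under most tasks.

**Lemma 4.** *Let $0\le\chi\le1$ be a function of one token. Put $\Lambda=\ell Q\chi$ and $\omega_u=\ell(P_u-Q)\chi$. Then*

$$\int\min(1,\omega_u^2)\,d\mu\le C(1+\Lambda)^2\varepsilon^2.$$

*Proof.* Let $\varphi(u)=\operatorname{clip}_1\omega_u$ and $\sigma=\|\varphi\|_\mu$. The left side is $\sigma^2$, so we may assume $\sigma\ge\varepsilon$. By the Cauchy–Schwarz inequality and Lemma 3,

$$\sigma^2\le\int\varphi\,\omega_u\,d\mu=\ell Q[\chi\,T\varphi]\le\varepsilon\sigma\Lambda+C\varepsilon\sigma\Lambda^{1/2}.$$

Divide by $\sigma$ and square. ∎

## Appendix C: A Certificate Against Every Softmax Head

In this appendix the query is fixed, and $\mathbb E=\int\mathbb E_u\,d\mu$. A *head* is

$$F=\frac AB,\qquad A=\sum_i a(z_i),\qquad B=\sum_i\psi(z_i),\qquad a=\psi v,$$

where $\psi>0$ and $\int P_uv^2\,d\mu<\infty$. The choice $\psi=1$ gives all additive predictors. We write $\|F\|^2=\mathbb EF^2$ and $a_i=a(z_i)$.

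**Proposition 1.** *Suppose $|\varphi|\le1$ and $\int\varphi\,d\mu=0$. Define*

$$f=\operatorname{clip}_\varepsilon(T\varphi),\qquad f_u=f-P_uf,\qquad \Delta=\varphi(u)-\sum_{i\le\ell}f_u(z_i).$$

*Then $\mathbb E_u\Delta=\varphi(u)$ and $\mathbb E\Delta^2\le\|\varphi\|_\mu^2+\ell\|T\varphi\|_Q^2+C\varepsilon$. For every head $F$,*

$$|\mathbb E\,\Delta F|\le C\varepsilon(\log d)^{3/2}\|F\|.\tag{C1}$$

*The constants do not depend on $\varphi$, $\psi$ or $v$.*

*Proof.* Lemma 2 and Lemma 3 with $\sigma=1$ give

$$\|f\|_Q\le\frac C{\sqrt d},\qquad\|T\varphi-f\|_Q\le\frac{C\varepsilon}{\sqrt d},\qquad\|\ell(P_u-Q)f^2\|_\mu\le C\sqrt d\,\varepsilon\|f\|_Q\le C\varepsilon.\tag{C2}$$

Clearly $\mathbb E_u\Delta=\varphi(u)$ and $\mathbb E_u\Delta^2\le\varphi(u)^2+\ell P_uf^2$. With (C2), this proves the first two claims.

Let $n_\ast=\lceil4\log d\rceil$ and $\varepsilon_1=n_\ast^{3/2}\varepsilon$. We split $\mathbb E\Delta F$ into five terms and bound each by $C\varepsilon_1\|F\|$. Two preparations are needed.

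*Step 1: a square function.* Let $Y^2=\sum_ia_i^2/B^2$. Since $B^{-2}=\int_0^\infty se^{-sB}ds$,

$$\mathbb E_u\frac{a_1a_2}{B^2}=\int_0^\infty s\,\big(P_u[ae^{-s\psi}]\big)^2\big(P_ue^{-s\psi}\big)^{\ell-2}ds\ge0.$$

Fubini's theorem applies because $|a_1a_2|/B^2\le|v(z_1)v(z_2)|$. Hence

$$\mathbb E_uY^2\le\mathbb E_uF^2.\tag{C3}$$

*Step 2: good tasks.* Define

$$\Lambda_u(s)=\ell P_u[1-e^{-s\psi}],\qquad Z_u(s)=(1-\Lambda_u(s)/\ell)^{\ell-1}.$$

Define $\Lambda(s)$ and $Z(s)$ in the same way with $Q$ in place of $P_u$, and put $\omega_u=\Lambda_u-\Lambda$. The functions $\Lambda_u$ and $\Lambda$ increase continuously from $0$ to $\ell$ and are smooth for $s>0$. Choose $s_n$ with $\Lambda(s_n)=n$ for $0\le n\le n_\ast$, and let $s_\ast=s_{n_\ast}$. Lemma 4 gives

$$\int\min(1,\omega_u(s)^2)\,d\mu\le Cn_\ast^2\varepsilon^2\qquad(s\le s_\ast).\tag{C4}$$

Let $\mathcal G$ be the set of tasks $u$ such that $|\ell(P_u-Q)f^2|\le1$ and $|\omega_u(s_n)|\le1$ for all $n\le n_\ast$. By (C2), (C4) and a union bound,

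$$\mu(\mathcal G^c)\le C\varepsilon_1^2.$$

For $u\in\mathcal G$ and $s\le s_\ast$, monotonicity gives $|\omega_u(s)|\le2$. Consequently, for such $u$ and $s$,

$$|Z-Z_u|\le C|\omega_u|Z_u,\qquad Z\le CZ_u,\qquad P_ue^{-s\psi}\ge\tfrac12,\qquad \ell P_uf^2\le C.\tag{C5}$$

*Step 3: bad tasks and large $s$.* By (C2),

$$\mathbb E[\Delta^21_{\mathcal G^c}]\le C\mu(\mathcal G^c)+C\varepsilon\,\mu(\mathcal G^c)^{1/2}\le C\varepsilon_1^2.$$

The tasks outside $\mathcal G$ therefore contribute at most $C\varepsilon_1\|F\|$. On $\mathcal G$, write

$$F=Fe^{-s_\ast B}+\int_0^{s_\ast}Ae^{-sB}\,ds.$$

We have $|\Delta|\le Cd$ and $\mathbb E_ue^{-2s_\ast B}\le e^{-\Lambda_u(s_\ast)}\le e\,d^{-4}$. So the term $Fe^{-s_\ast B}$ contributes at most $C\|F\|/d$.

*Step 4: the other tokens.* By symmetry and independence of the tokens,

$$\mathbb E_u[\Delta Ae^{-sB}]=Z_uJ_u-\pi_u\,\mathbb E_u[Ae^{-sB}],$$

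where

$$J_u(s)=\ell P_u\big[ae^{-s\psi}(\varphi(u)-f_u)\big],\qquad \pi_u(s)=(\ell-1)\frac{P_u[f_ue^{-s\psi}]}{P_ue^{-s\psi}}.$$

Since $P_uf_u=0$ and $|f_u|\le2\varepsilon$, we have $|P_u[f_ue^{-s\psi}]|\le2\varepsilon\Lambda_u/\ell$. Thus $|\pi_u|\le Cn_\ast\varepsilon$ for $u\in\mathcal G$ and $s\le s_\ast$. Also

$$\int_0^\infty\big|\mathbb E_u[Ae^{-sB}]\big|\,ds\le\mathbb E_u|F|.\tag{C6}$$

The term containing $\pi_u$ therefore contributes at most $C\varepsilon_1\|F\|$. It remains to bound $\int_{\mathcal G}\int_0^{s_\ast}Z_uJ_u\,ds\,d\mu$.

*Step 5: replacing $Z_u$ by $Z$.* Let $W^2=\sum_if_u(z_i)^2$. Then

$$Z_u|J_u|=\Big|\mathbb E_u\Big[\Big(\varphi A-\sum_ia_if_u(z_i)\Big)e^{-sB}\Big]\Big|\le\mathbb E_u\big[(F^2+Y^2)^{1/2}(1+W^2)^{1/2}Be^{-sB}\big].$$

Expand $B$ as a sum over tokens, and bound the factors $e^{-s\psi}$ of the remaining tokens by one. For $u\in\mathcal G$ this gives

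$$\mathbb E_u[(1+W^2)Be^{-sB}]\le\ell P_u[\psi e^{-s\psi}]\,(1+4\varepsilon^2+\ell P_uf^2)\le C\Lambda_u'(s).$$

Now use (C5) and the Cauchy–Schwarz inequality with weight $Be^{-sB}$. By (C3) and $\int_0^\infty Be^{-sB}ds=1$,

$$\int_{\mathcal G}\int_0^{s_\ast}|Z_u-Z||J_u|\,ds\,d\mu\le C\|F\|\Big(\int_{\mathcal G}\int_0^{s_\ast}\omega_u^2\Lambda_u'\,ds\,d\mu\Big)^{1/2}.$$

Because $\Lambda_u'=\Lambda'+\omega_u'$,

$$\int_0^{s_\ast}\omega_u^2\Lambda_u'\,ds=\int_0^{s_\ast}\omega_u^2\Lambda'\,ds+\tfrac13\omega_u(s_\ast)^3.$$

By (C4) and $|\omega_u|\le2$, the integral of this expression over $\mathcal G$ is at most $Cn_\ast^3\varepsilon^2$. The replacement thus costs at most $C\varepsilon_1\|F\|$.

*Step 6: cancellation.* The weight $Z$ does not depend on $u$, so we can average over tasks first. Put

$$L_{\mathcal G}=\int_{\mathcal G}L_u\,d\mu=\mu(\mathcal G)+T1_{\mathcal G},\qquad \beta=\frac1{L_{\mathcal G}}\int_{\mathcal G}(\varphi(u)-f_u)L_u\,d\mu.$$

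Then $|\beta|\le3$ and $\int_{\mathcal G}J_u\,d\mu=\int_{\mathcal G}\ell P_u[ae^{-s\psi}\beta]\,d\mu$. Let $\beta_0$ be the mean of $\varphi(u)+P_uf$ over $\mathcal G$. Since $\varphi$ is centered,

$$|\beta_0|\le\varepsilon+2\mu(\mathcal G^c)\le C\varepsilon_1.$$

Split $\beta=\beta_0+(\beta-\beta_0)$, and use $Z\le CZ_u$, (C6) and (C3):

$$\begin{aligned}\Big|\int_0^{s_\ast}Z\int_{\mathcal G}J_u\,d\mu\,ds\Big|&\le C|\beta_0|\,\mathbb E|F|+C\,\mathbb E\Big[1_{\mathcal G}\sum_i\frac{|a_i|}{B}\,|\beta(z_i)-\beta_0|\Big]\\&\le C\|F\|\Big(\varepsilon_1+\big(\ell\,Q[L_{\mathcal G}(\beta-\beta_0)^2]\big)^{1/2}\Big).\end{aligned}$$

It suffices to show that $\ell\,Q[L_{\mathcal G}(\beta-\beta_0)^2]\le C\varepsilon_1^2$.

Where $L_{\mathcal G}<1/2$, we have $|T1_{\mathcal G}|-\varepsilon\ge1/4$. By Lemma 3 this set has $Q$-measure at most $C\varepsilon^2/\ell$, and the integrand is bounded on it.

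Elsewhere the integrand is at most $2L_{\mathcal G}^2(\beta-\beta_0)^2$. Let $\varphi'=(\varphi+P_uf-\beta_0)1_{\mathcal G}$. This function is centered, and $\|\varphi'-\varphi\|_\mu\le C\varepsilon_1$. We have

$$L_{\mathcal G}(\beta-\beta_0)=T\varphi'-fL_{\mathcal G}=T(\varphi'-\varphi)+(T\varphi-f)+f\cdot\big(\mu(\mathcal G^c)-T1_{\mathcal G}\big).$$

By Lemma 2, (C2) and $|f|\le\varepsilon$, each term on the right has $Q$-norm at most $C\varepsilon_1/\sqrt d$. This proves (C1). ∎

## Appendix D: Proof of the Lower Bounds

We prove Theorem 2. Its case $H=0$ is the lower bound in Theorem 1. Define

$$S=\theta I+\gamma R,\qquad N=q(S+qI)^{-1},\qquad\Gamma=I-N.$$

Then $\|N\|_{\rm op}\le1$ and $SN=q\Gamma$. The definitions of $c$ and $\gamma$ give

$$1-c=\gamma\xi/q,\qquad(1-\theta)c^2+\gamma^2\xi/q=\gamma.\tag{D1}$$

For a function $\varphi(u,X_0)$ of the task and the query, define

$$\mathcal D(\varphi)=\mathbb E_{X_0}\Big[2\int\varphi\,t\,d\mu-\|\varphi\|_\mu^2-\ell\|T\varphi\|_Q^2\Big].$$

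Let $b(u)=cNu$ for $u$ in the pool and $b(u)=Nu$ otherwise. Set $\varphi_0=\langle b(u),X_0\rangle$.

**Lemma 5.** *We have $\rho+\mathcal D(\varphi_0)\to\mathcal E(\theta)$.*

*Proof.* Since $\int b(u)u^\top d\mu=NS/d$,

$$\mathbb E\int\varphi_0t\,d\mu=\operatorname{tr}(SN),\qquad\mathbb E\|\varphi_0\|_\mu^2=\operatorname{tr}\big[(\theta I+(1-\theta)c^2R)N^2\big].$$

By (A3),

$$\ell\,\mathbb E\|T\varphi_0\|_Q^2=\ell\iint\langle b(u),b(u')\rangle\sum_{n\ge1}r^{2n}\langle u,u'\rangle^n\,d\mu\,d\mu.$$

The term $n=1$ equals $(\ell r^2/d)\operatorname{tr}(S^2N^2)=q^{-1}\operatorname{tr}(S^2N^2)+o(1)$. For $n\ge2$, the diagonal $u=u'=u_j$ contributes $(\xi/q)\gamma^2\operatorname{tr}(RN^2)+o(1)$, again by (A3).

Off the diagonal, the sum over $n\ge2$ is at most $C\langle u,u'\rangle^2$ in absolute value. By (A2), $\iint\langle b(u),b(u')\rangle^2\,d\mu\,d\mu\le C/d$. By (A1) and $\int\langle u,u'\rangle^4d\mu_1(u)\le3/d^2$, the off-diagonal integral of $\langle u,u'\rangle^4$ is at most $C(\log d)^2/d^2$. The Cauchy–Schwarz inequality gives

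$$\iint_{u\ne u'}|\langle b(u),b(u')\rangle|\,\langle u,u'\rangle^2\,d\mu\,d\mu\le Cd^{-3/2}\log d,\tag{D2}$$

so this part is negligible. Using (D1) and $N(I+S/q)=I$, we conclude that

$$\mathcal D(\varphi_0)=\operatorname{tr}\big[2SN-SN^2-S^2N^2/q\big]+o(1)=\operatorname{tr}(SN)+o(1).$$

The last trace converges to $\mathcal E(\theta)-\rho$. ∎

*Proof of Theorem 2.* We may assume $\delta<(1-r)/2$. Let $\varphi$ be $\operatorname{clip}_{\log d}\varphi_0$ minus its $\mu$-mean. For each $u$, the variable $\varphi_0$ is Gaussian with variance at most one. Also $|\int b\,d\mu|\le|k^{-1}\sum_ju_j|\to0$ by (A1). Hence $\mathbb E\|\varphi-\varphi_0\|_\mu^2\to0$, and Lemma 2 gives $\mathcal D(\varphi)=\mathcal D(\varphi_0)+o(1)$.

For each query, apply Proposition 1 to $\varphi/(2\log d)$, with $\delta/2$ in place of $\delta$. Let $\Delta$ be $2\log d$ times the resulting certificate. Take expectations in

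$$(t-\hat y)^2\ge2\Delta(t-\hat y)-\Delta^2,$$

and use the Cauchy–Schwarz inequality over the query. This gives, uniformly over one-layer predictors,

$$e_\theta\ge\rho+\mathcal D(\varphi)-Cd^{-(1-r)/2+\delta/2}(\log d)^{5/2}\Big(1+\sum_{h\ge0}\|F_h\|_\theta\Big).\tag{D3}$$

We need only consider predictors with $e_\theta\le\mathcal E(\theta)$. For these, $\|\hat y\|_\theta\le C$, and so $\|F_0\|_\theta\le C+\sum_{h\ge1}\|F_h\|_\theta$. Under (5), the last term of (D3) tends to zero. If $\hat y$ is a single head, the sum in (D3) is $\|\hat y\|_\theta\le C$, with the same conclusion. Lemma 5 finishes the proof. ∎

## Appendix E: The Optimal Additive Predictor

### 1. Completion of the proof of Theorem 1

Fix $m\ge2$ and let $\Sigma_m=\sum_{n=2}^mr^{2n}$. Define one feature for each task,

$$\phi_j(z)=\frac1{\Sigma_m}\sum_{n=2}^mr^n\,\mathsf H_n(\langle u_j,X\rangle)\,\mathsf H_n(\eta).$$

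Put $K(a)=\Sigma_m^{-1}\sum_{n=2}^mr^{2n}a^n$. Then $K(1)=1$, $|K(a)|\le a^2$ on $[-1,1]$, and

$$P_u\phi_j=K(\langle u,u_j\rangle),\qquad Q[\phi_j\phi_{j'}]=K(\langle u_j,u_{j'}\rangle)/\Sigma_m.$$

The predictor is

$$\hat y=\frac1\ell\sum_{i\le\ell}\langle X_0,\Phi(z_i)\rangle,\qquad\Phi(z)=\frac\eta r\,\Gamma X+(1-c)\sum_j\phi_j(z)\,Nu_j.\tag{E1}$$

Its error on task $u$ is

$$\rho+|P_u\Phi-u|^2+\ell^{-1}\big(P_u|\Phi|^2-|P_u\Phi|^2\big).$$

*Bias.* We have $P_u\Phi=\Gamma u+(1-c)N\sum_jK(\langle u,u_j\rangle)u_j$. By (A2), the terms with $u_j\ne u$ form a vector of squared norm at most $C\sum_{j:u_j\ne u}\langle u,u_j\rangle^4$. This has mean $o(1)$ under both $\mu_0$ and $\mu_1$. Up to that vector, the bias is $-cNu$ on the pool and $-Nu$ off it. The mean squared biases therefore converge to $c^2\langle\lambda n^2\rangle$ and $\langle n^2\rangle$, respectively. In particular, $\ell^{-1}|P_u\Phi|^2$ is negligible.

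*Variance.* The two parts of $\Phi$ are orthogonal under $Q$. The off-diagonal terms in the second part are bounded as in (D2), and contribute $O(k^2\ell^{-1}d^{-3/2}\log d)=o(1)$. Hence

$$\frac1\ell Q|\Phi|^2=q\operatorname{tr}\Gamma^2+(1-c)^2\frac{k}{\ell\Sigma_m}\operatorname{tr}(RN^2)+o(1).$$

Each coordinate $\Phi_a$ is a polynomial of degree at most $2m$. Gaussian hypercontractivity [23] gives $\|\Phi_a\|_{L^4(Q)}\le3^m\|\Phi_a\|_Q$, so $\||\Phi|^2\|_Q\le9^mQ|\Phi|^2$. Lemma 2, applied to $\mu_0$ and to $\mu_1$, then shows that

$$\int P_u|\Phi|^2\,d\mu_i=\big(1+O(9^md^{-1/2})\big)\,Q|\Phi|^2,\qquad i=0,1.$$

Let $d\to\infty$ and then $m\to\infty$. By (A3), the variance term tends to $\mathcal V$ under both distributions. A sufficiently slowly growing $m=m(d)$ gives (4).

Finally, (D1) gives $(1-\theta)c^2+(1-c)^2q/\xi=\gamma$. The weighted sum of the limits in (4) is therefore

$$\rho+\big\langle(\theta+\gamma\lambda)n^2+q(1-n)^2\big\rangle=\rho+q\langle1-n\rangle=\mathcal E(\theta).\qquad∎$$

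### 2. Proof of Corollary 1

Let $I_\theta$ be the first limit in (4), and let $g_\theta=\langle(1-c^2\lambda)n^2\rangle$ be the second limit minus the first. Then $\mathcal E(\theta)=I_\theta+\theta g_\theta$, and Theorem 1 at $\theta=0$ gives $I_\theta\ge\mathcal E(0)$.

Suppose that $e^{\rm IDG}\to\mathcal E(0)$. For every $\theta>0$, the lower bound on $e_\theta=e^{\rm IDG}+\theta g_{\rm task}$ gives

$$\liminf g_{\rm task}\ge\frac{\mathcal E(\theta)-\mathcal E(0)}\theta\ge g_\theta.$$

Let $\theta\to0$. At $\theta=0$ we have $c=\gamma=q/\nu$ and $n=\nu/(\lambda+\nu)$. Hence $\mathcal E(0)=\mathcal I(\nu)$ and $g_\theta\to g_0=G(\nu)$. The predictor (E1) at $\theta=0$ attains this value.

For the remaining claims, write

$$g^\ast=(\nu^2-q^2)\big\langle(\lambda+\nu)^{-2}\big\rangle+q^2\big\langle(1-\lambda)(\lambda+\nu)^{-2}\big\rangle.\tag{E2}$$

The variable $\lambda-1$ has mean zero, variance $1/\kappa$, and third and fourth moments $O(\kappa^{-2})$. Taylor expansion of (E2) at $\lambda=1$ gives (a) and the limit in (c).

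The second term of (E2) is a covariance of two decreasing functions of $\lambda$, so it is nonnegative. Jensen's inequality for the first term gives the bound in (c).

Letting $q\to0$ in (E2) and in this bound gives the limit and the inequality in (b). Analyticity follows from the formula for $\mathcal M_\kappa$, whose radicand and denominator are positive for $\nu,\kappa>0$. ∎

## Appendix F: Memorization with Many Heads

*Proof of Theorem 3.* Partition the pool into $H=O(d^{1-r+\delta})$ groups, each of size at most $\lceil d^{r-\delta}\rceil$. Let $J(j)$ be the group containing $j$. Set $b^2=(1+r)(1-\delta/4)\log d$, with $b>0$. For each group $J$, define

$$\mathcal S_J=\Big\{z:\ \max_{j\in J}\langle u_j,X\rangle+\eta\ge2b\Big\},\qquad I_J=1\{z_i\in\mathcal S_J\text{ for some }i\}.$$

Define also

$$m_j=\frac1{\ell r^2}\sum_{i\le\ell}\mathsf H_2(\langle u_j,X_i\rangle)\mathsf H_2(\eta_i),\qquad A_J=\sum_{j\in J}\langle u_j,X_0\rangle\,m_j,\qquad \hat y_{\rm mem}=\sum_JA_JI_J.$$

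Each $A_J$ is additive. Each $m_j$ is an average of independent variables with uniformly bounded fourth moments, so for every $u$,

$$\mathbb E_um_j=\langle u,u_j\rangle^2,\qquad\mathbb E_u\big(m_j-\langle u,u_j\rangle^2\big)^4\le C/d^2.\tag{F1}$$

By (A2) and (F1), uniformly in $u$,

$$\sum_j\mathbb E_um_j^2\le\sum_j\langle u,u_j\rangle^2+Ck/d\le C.\tag{F2}$$

*The gates.* Call $u$ *typical* if $\langle u,u_j\rangle^2\le10\log d/d$ for every $u_j\ne u$. All pool tasks are typical, and a new task is typical with probability $1-o(1)$.

Under $P_u$, the variable $\langle u_j,X\rangle+\eta$ is centered Gaussian with variance $2(1+r\langle u,u_j\rangle)$. If $u=u_j$, it exceeds $2b$ with probability $d^{-1+\delta/4-o(1)}$. Thus $I_{J(j)}=1$ with probability $1-o(1)$. If $u$ is typical and is not a member of $J$, a union bound gives

$$\mathbb E_uI_J\le\ell\,|J|\,e^{-(1-o(1))b^2}\le d^{-\delta+(1+r)\delta/4+o(1)}\le d^{-\delta/2+o(1)}.$$

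*The error.* We claim that, uniformly over typical $u$,

$$\sum_j\mathbb E_u\big(m_jI_{J(j)}-1\{u=u_j\}\big)^2\to0.\tag{F3}$$

For $u_j\ne u$, (F1) gives $\mathbb E_um_j^4\le C/d^2$. There are three kinds of terms.

- Groups not containing $u$ contribute at most $k\cdot(C/d)\cdot d^{-\delta/4+o(1)}$, by the Cauchy–Schwarz inequality.
- The other members of the group containing $u$, if there is one, contribute $O(d^{r-\delta-1})$.
- A term with $u_j=u$ is at most $2\mathbb E_u(m_j-1)^2+2\mathbb E_u(1-I_{J(j)})=o(1)$.

This proves (F3). Atypical tasks contribute $o(1)$ on average, by (F2). Averaging over $X_0$ and using (A2), we obtain

$$\|\hat y_{\rm mem}-t\|_{\theta=0}\to0,\qquad\|\hat y_{\rm mem}\|_{\theta=1}\to0.$$

Let $\hat y_{\rm lin}=(\ell r)^{-1}\sum_i\eta_i\langle X_i,X_0\rangle$. Given $u$ and $X_0$, it has mean $t$. Its mean squared error is $((1+\rho)d+1)/\ell\to q$. Put $p=\theta/(q+\theta)$ and

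$$\tilde y=p\,\hat y_{\rm lin}+(1-p)\,\hat y_{\rm mem}.$$

The two errors of $\tilde y$ tend to $\rho+qp^2$ and $\rho+qp^2+(1-p)^2$. Hence $e_\theta(\tilde y)\to\rho+q\theta/(q+\theta)$. This is strictly less than (3), because $\gamma>0$ and $\langle\lambda\rangle=1$.

*The heads.* Write $A_J=\ell^{-1}\sum_ia_J(z_i,X_0)$, and take

$$F_0=p\,\hat y_{\rm lin}+(1-p)\sum_JA_J.$$

For the head of group $J$, set $(\psi_J,v_J)=(d^4,0)$ on $\mathcal S_J$ and $(\psi_J,v_J)=(1,-(1-p)a_J)$ elsewhere. If $I_J=0$, then $F_J=-(1-p)A_J$. If $I_J=1$, then $|F_J|\le d^{-4}\sum_i|a_J(z_i,X_0)|$. Since $\|a_J\|_\theta\le C\sqrt d$ by (A2),

$$\big\|F_J+(1-p)A_J(1-I_J)\big\|_\theta\le Cd^{-5/2}.$$

Summing over the $H\le k$ groups shows that $\|F_0+\sum_JF_J-\tilde y\|_\theta\to0$.

Finally, (A2) and (F2) bound both $\sum_J\|A_J\|_\theta^2$ and $\|\sum_JA_J\|_\theta^2$ by a constant. Therefore $\|F_0\|_\theta^2+\sum_J\|F_J\|_\theta^2=O(1)$. The bound on the sum of the norms follows from the Cauchy–Schwarz inequality. ∎

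**Remark 1.** One featurized linear attention layer computes all the $m_j$. On a pool task, (F1) and a union bound show that $\hat\jmath=\arg\max_jm_j$ is the correct index with probability $1-O(k/d^2)$. The nonlinear readout $\langle u_{\hat\jmath},X_0\rangle$ therefore has $e^{\rm IDG}\to\rho$. Theorems 1 and 2 thus cannot be extended to arbitrary readouts.
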